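# Extrapolation of subsampling distribution estimators: optimal rates in the i.i.d. case

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Asymptotic efficiency; bootstrap; Edgeworth expansion; extrapolation; finite population correction; subsampling.

*MSC 2020:* Primary 62G09; secondary 62E20, 62G20.

*Abstract:* Bertail & Politis (2001) showed that an extrapolation of two subsampling distributions estimates the law of the studentized mean of i.i.d. data with error $O_P(n^{-2/3})$. It is shown here that, under six moments and the usual smoothness conditions, four subsampling distributions give $O_P(n^{-1})$. This is the rate of the bootstrap, and it is optimal in the local minimax sense. General statistics are then treated, assuming sufficiently long Edgeworth expansions that hold uniformly under small contaminations of the population. For asymptotically linear statistics with a pivotal limit, ordinary subsampling distributions can be extrapolated to the rate $n^{-1}$, with subsample sizes that are an arbitrarily small power of $n$ and no finite population correction. A change of centring makes the extrapolation asymptotically efficient, with error $O_P(n^{-(r+1)/2})$ when the first $r$ terms of the expansion are pivotal. The weights are bounded, so the consistency of subsampling in nonregular problems is retained.

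## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with common law $P$. Let $T_n$ be an estimator of a real parameter $\theta(P)$, and let $S_n>0$ be a standardization, possibly $S_n=1$. Both are symmetric functions of the data, and $T_A,S_A$ denote their values on the subsample indexed by $A\subset\{1,\dots,n\}$. We wish to estimate
$$K_n(x,P)=P\big[\tau_n\{T_n-\theta(P)\}/S_n\le x\big].$$
The subsampling estimator is
$$K_b(x)=\binom nb^{-1}\sum_{|A|=b}\mathbb 1\{\tau_b(T_A-T_n)/S_A\le x\}.\tag{1}$$

Politis & Romano (1994) proved that (1) is uniformly consistent if $K_n(\cdot,P)$ has a continuous limit law, $S_n$ has a positive constant limit in probability, $b\to\infty$, $b/n\to0$ and $\tau_b/\tau_n\to0$. This property passes to any combination of a fixed number of such estimators whose weights are bounded and sum to one. The question is how accurate such a combination can be in regular problems. There the benchmark is Efron's bootstrap, whose error for studentized smooth functions of means is $O_P(n^{-1})$; see Hall (1992).

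Richardson extrapolation of resampling distributions goes back to Bickel & Yahav (1988). Bickel, Götze & van Zwet (1997) used it to make the $m$ out of $n$ bootstrap second order correct; see also Bickel & Sakov (2002). For sampling without replacement, Booth & Hall (1993) and Bertail (1997) reached the rate $n^{-5/6}$ by interpolating with the limit law, which must then be known. Bertail (1997) also considered extrapolation from several sizes.

Bertail & Politis (2001) dispensed with the limit law. They obtained $n^{-2/3}$ for the studentized mean from two sizes and a finite population correction, and they conjectured that second order accuracy holds much more widely. Their arguments rest on finite population expansions such as those of Babu & Singh (1985); see Bloznelis & Götze (2002) for symmetric statistics. We know of no earlier extrapolation of subsampling distributions that has been shown to reach the bootstrap rate.

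In Section 2, we show that four sizes of order $n^{2/3}$ give the rate $n^{-1}$ for the studentized mean. We assume six moments, Cramér's condition and the one-term expansion of $K_n(\cdot,P)$.

In Section 3, the statistic has no prescribed form. We assume instead that Edgeworth expansions of high order hold uniformly near $P$, and we use a large but fixed number of sizes, each a small power of $n$. Proposition 2 proves a version of the Bertail–Politis conjecture, at the rate $n^{-1}$, for asymptotically linear statistics with a pivotal limit; additional sizes take the place of the correction. Propositions 3 and 4 show that a recentred extrapolation attains the local asymptotic minimax bound, including its constant. For the bootstrap, optimality of this kind was first studied by Beran (1982).

The method of Section 3 is to bound the random error of the whole combination, rather than that of each term. A U-statistic is small when the polynomial functional that it estimates is small near $P$, so weights that remove the bias uniformly also remove the excess noise. Combinations of U-statistics have been used to reduce the bias of estimators of a given smooth functional by Jiao & Han (2020), who draw on approximation theory, and by Koltchinskii (2022). Here the smoothness of the Edgeworth coefficients as functionals is derived, not assumed.

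The Appendix proves the expansion used in Section 2. Dependent data are not considered. From now on $\tau_n=\sqrt n$, and $c,C$ denote positive constants that may change from line to line.

## 2. THE STUDENTIZED SAMPLE MEAN

### 2.1. The corrected subsampling distribution.

Take $T_n=\bar X_n$ and $S_n^2=n^{-1}\sum(X_i-\bar X_n)^2$, a vanishing variance being replaced by 1. Assume that
$$EX_1^6<\infty,\qquad \limsup_{|t|+|s|\to\infty}\big|Ee^{i(tX_1+sX_1^2)}\big|<1.\tag{2}$$
Let $k_3$ be the skewness, $\hat k_3$ its sample version, and $p(x)=(2x^2+1)\phi(x)/6$. Like Bertail & Politis, we start from the expansion
$$K_n(x,P)=\Phi(x)+n^{-1/2}k_3\,p(x)+O(n^{-1}),\quad\text{uniformly in }x.\tag{3}$$
Under (2), this holds if $P$ has a nonzero absolutely continuous component (Hall 1987), or if $EX_1^8<\infty$ (Bhattacharya & Ghosh 1978).

With $f=b/n$, the corrected subsampling distribution is $\tilde K_b(x)=K_b(x\sqrt{1-f})$. The following expansion is proved in the Appendix.

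**Lemma 1.** *Assume (2), and let $b/n^{2/3}$ have a positive finite limit. There are random functions $A_n,B_n$, not depending on $b$, such that uniformly in $x$,*
$$\tilde K_b(x)=\Phi(x)+b^{-1/2}\hat k_3\,p(x)+b^{-1}A_n(x)+b^{1/2}n^{-1}B_n(x)+O_P(n^{-1}).$$

### 2.2. Extrapolation from four sizes.

The terms in $A_n$ and $B_n$ are responsible for the rate $n^{-2/3}$. To remove them, let $\lambda_1,\dots,\lambda_4$ solve
$$\sum\lambda_i=1,\qquad\sum\lambda_ib_i^{-1/2}=n^{-1/2},\qquad\sum\lambda_ib_i^{-1}=0,\qquad\sum\lambda_ib_i^{1/2}=0.\tag{4}$$

**Proposition 1.** *Assume (2) and (3), and let $b_i/n^{2/3}\to c_i$, where $0<c_1<c_2<c_3<c_4<\infty$. Then the weights (4) are bounded, and*
$$\sup_x\Big|\sum_{i=1}^4\lambda_i\tilde K_{b_i}(x)-K_n(x,P)\Big|=O_P(n^{-1}).$$

**Proof.** Write (4) in terms of $b_i/n^{2/3}$. The right-hand sides become $1,n^{-1/6},0,0$. The matrix converges to the one with rows $(c_i^{-j/2})_i$, $j=0,1,2,-1$, which is nonsingular by Vandermonde's formula. Hence the weights are bounded. By Lemma 1, the combination equals $\Phi+n^{-1/2}\hat k_3p+O_P(n^{-1})$. Six moments give $\hat k_3-k_3=O_P(n^{-1/2})$, and (3) concludes the proof. ∎

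**Remark 1.** For $b_i=4^{i-1}b_1$, the weights tend to $(2,-13,22,-8)/3$. The estimator does not use the normal limit, yet it improves on the rate $n^{-5/6}$ of interpolation. Optimality of the rate $n^{-1}$ is shown in Remark 3.

## 3. GENERAL EXTRAPOLATION RESULTS

### 3.1. Assumptions.

The observations may now take values in any measurable space $\mathcal X$. For a measurable function $W:\mathcal X\to[1,\infty)$ in $L^4(P)$, define the convex neighbourhood
$$\mathcal N=\mathcal N(W)=\Big\{Q=\{1-\nu(\mathcal X)\}P+\nu:\ \nu\ge0,\ \int W\,d\nu\le1\Big\}.$$
Put
$$H_b(x,h,Q)=Q^b\big[\sqrt b\{T_b-\theta(Q)\}\le h+xS_b\big],$$
so that $K_n(x,Q)=H_n(x,0,Q)$.

**Condition E($J$).** For some such $W$, the parameter $\theta$ is bounded on $\mathcal N$, and uniformly in $Q\in\mathcal N$, $x\in\mathbb R$ and $|h|\le1$,
$$H_b(x,h,Q)=\sum_{j=0}^{J-1}b^{-j/2}p_j(x,h,Q)+O(b^{-J/2}),\tag{5}$$
$$Q^N\big[\sqrt N\{T_N-\theta(Q)\}\le x\big]=\sum_{j=0}^{J-1}N^{-j/2}\int_{-\infty}^xe_j(u,Q)\,du+O(N^{-J/2}).\tag{6}$$
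The coefficients satisfy, for $0\le l\le J$,
$$|\partial_h^lp_j|+(1+x^2)|\partial_x\partial_h^lp_j|\le C,\qquad\int(1+|u|)^J|e_j(u,Q)|\,du\le C.$$

These are expansions for ordinary i.i.d. sampling. They require neither a normal limit nor any continuity in $Q$. They are verified for smooth functions of means in Section 3.5. We write
$$q_{jl}(x,Q)=\partial_h^lp_j(x,0,Q)/l!,\qquad P_n\psi=n^{-1}\sum_i\psi(X_i),\qquad d(x,x')=|\arctan x-\arctan x'|.$$

### 3.2. Polynomial functionals.

A *polynomial of degree at most $B$* is a functional $F(Q)=\int\kappa\,dQ^B$ with $\kappa$ bounded and measurable. Let $\mathbb UF$ be the U-statistic that averages $\kappa$ over ordered $B$-tuples of observations with distinct indices. Set $\|F\|_{\mathcal N}=\sup_{Q\in\mathcal N}|F(Q)|$ and
$$D^kF(y_1,\dots,y_k)=\partial_{s_1}\cdots\partial_{s_k}F\Big(P+\sum_is_i(\delta_{y_i}-P)\Big)\Big|_{s=0}.$$
The kernel $D^kF$ is completely degenerate under $P$, and Hoeffding's decomposition reads
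$$\mathbb UF=F(P)+\sum_{k=1}^B\frac1{k!}\binom nk^{-1}\sum_{i_1<\dots<i_k}D^kF(X_{i_1},\dots,X_{i_k}).\tag{7}$$
In particular, $\mathbb UF$ depends only on $F$, and does so linearly.

**Lemma 2.** *Let $F$ have degree at most $B$, and put $\alpha=10\|W\|_4B^2/\sqrt n$. Then $|DF|\le2B^2W\|F\|_{\mathcal N}$ and $\|P_nDF\|_4\le\alpha\|F\|_{\mathcal N}$. If $\alpha\sqrt B\le1/2$, then also*
$$\|\mathbb UF-F(P)-P_nDF\|_4\le6\alpha^2\|F\|_{\mathcal N},\qquad\|\mathbb UF\|_4\le3\|F\|_{\mathcal N}.$$

**Proof.** By Markov's polynomial inequality, a real polynomial of degree $B$ bounded by 1 on $[0,L]$ has derivative bounded by $2B^2/L$ there. The law $P+\sum s_i(\delta_{y_i}-P)$ lies in $\mathcal N$ when $0\le s_i\le1/\{kW(y_i)\}$. Applying the inequality in each variable gives
$$|D^kF(y_1,\dots,y_k)|\le(2kB^2)^k\,\|F\|_{\mathcal N}\prod_iW(y_i).$$

Martingale differences satisfy $\|\sum\xi_i\|_4^2\le3\sum\|\xi_i\|_4^2$ (Rio 2009). Group the inner sum in (7) by its largest index and use induction on $k$, conditionally on the last variable. This bounds its $L^4$ norm by $3^{k/2}\binom nk^{1/2}\|D^kF\|_4$.

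Since $k^k/k!\le e^k$, $\binom nk\ge(n/k)^k$ and $2e\sqrt3<10$, the $k$th term of (7) has norm at most $(\alpha\sqrt k)^k\|F\|_{\mathcal N}$. If $\alpha\sqrt B\le1/2$, then
$$\sum_{k=2}^B(\alpha\sqrt k)^k\le\alpha^2\sum_{k\ge2}k2^{2-k}=6\alpha^2.$$
The last assertion follows from $1+\alpha+6\alpha^2\le3$. ∎

To handle suprema, we use the elementary bound
$$\big\|\max_{i\le L}|Y_i|\big\|_4\le L^{1/4}\max_{i\le L}\|Y_i\|_4.\tag{8}$$

Let $\mathcal S_a$ be the class of bounded functions $q$ on $\mathbb R\times\mathcal N$ with two properties. First, $|q(x,Q)-q(x',Q)|\le Cd(x,x')$. Second, for every $B\ge1$ there are polynomials $G_B(x,\cdot)$ of degree at most $B$ with
$$\sup_x\|G_B(x,\cdot)-q(x,\cdot)\|_{\mathcal N}\le CB^{-a}.$$
This class is closed under sums, products and the reflection $x\mapsto-x$. The next proof adapts the dyadic argument of Bernstein's inverse approximation theorem.

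**Lemma 3.** *Let $q\in\mathcal S_a$ with $a\ge6$.*

*(i) There is a function $\dot q(x,y)$, of $P$-mean zero in $y$, such that uniformly in $x$, $Q\in\mathcal N$ and $s\in[0,1]$,*
$$q\{x,P+s(Q-P)\}=q(x,P)+s\int\dot q(x,y)\,dQ(y)+O(s^2).$$
*Moreover, $|\dot q(x,y)|\le CW(y)$ and $|\dot q(x,y)-\dot q(x',y)|\le CW(y)d(x,x')^{1/2}$.*

*(ii) Let $m=\lfloor n^\beta\rfloor$, where $0<\beta<1/10$ and $\beta(a-2)\ge1$. There are polynomials $q^{[m]}(x,\cdot)$ of degree at most $m$ such that, uniformly in $x$, $\|q^{[m]}-q\|_{\mathcal N}=O(m^{-a})$ and*
$$\mathbb Uq^{[m]}(x)=q(x,P)+P_n\dot q(x)+O_P(n^{-1}),\qquad P_n\dot q(x)=O_P(n^{-1/2}).$$

**Proof.** For $B=2^i$, divide $\mathbb R$ into $O(B^a)$ intervals of $d$-length at most $B^{-a}$. We may take $G_B$ constant in $x$ on each interval without changing the order of its error. Put $\Delta_0=G_1$ and $\Delta_i=G_{2^i}-G_{2^{i-1}}$. Then $q=\sum\Delta_i$. The polynomial $\Delta_i(x,\cdot)$ has degree at most $2^i$ and norm $O(2^{-ia})$, and it ranges over $O(2^{ia})$ polynomials as $x$ varies.

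Define $\dot q=\sum D\Delta_i$. Its terms are bounded by $C2^{i(2-a)}W$. By Markov's inequality, the second derivative of $\Delta_i$ along the segment from $P$ to $Q$ is $O(2^{i(4-a)})$. Summing over $i$ gives the expansion in (i) and the bound on $\dot q$. For dyadic $B$ we also have
$$|\dot q-DG_B|\le CB^{2-a}W,\qquad|DG_B(x)-DG_B(x')|\le CB^2\{d(x,x')+B^{-a}\}W.$$
Taking $B$ of order $d(x,x')^{-1/a}$ completes (i).

For (ii), let $q^{[m]}=\sum_{2^i\le m}\Delta_i$. By Lemma 2 and (8),
$$\big\|\sup_x|P_nD\Delta_i|\big\|_4\le C2^{i(2-3a/4)}n^{-1/2}$$
for all $i$. Since $m^5=o(n)$, we also have, for $2^i\le m$ and large $n$,
$$\big\|\sup_x|\mathbb U\Delta_i-\Delta_i(P)-P_nD\Delta_i|\big\|_4\le C2^{i(4-3a/4)}n^{-1}.$$
Both bounds are summable. Finally, $|P_n\dot q-P_nDq^{[m]}|\le Cm^{2-a}P_nW=O_P(n^{-1})$. ∎

By (i), $\dot q(x,y)$ is the right derivative of $q\{x,P+s(\delta_y-P)\}$ at $s=0$. It is thus the usual influence function. It obeys the product rule, and it vanishes if $q$ does not depend on $Q$.

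We next show that the Edgeworth coefficients belong to these classes. Let $N_k=km^2$ for $1\le k\le J$, and define constants $\mu_k$ by the Vandermonde system
$$\sum_{k=1}^J\mu_kk^{-j/2}=\mathbb 1\{j=0\},\qquad0\le j<J.$$
With $T'_N$ computed from an independent sample of size $N$, put
$$F_b(x,h,Q)=\sum_{k=1}^J\mu_k\,Q^{b+N_k}\big\{\sqrt b(T_b-T'_{N_k})\le h+xS_b\big\}.$$

**Lemma 4.** *Under E($J$), uniformly in $x$, $|h|\le1/2$, $Q\in\mathcal N$ and $m\le b\le Jm$,*
$$F_b(x,h,Q)=\sum_{j<J}b^{-j/2}p_j(x,h,Q)+O(m^{-J/2}).\tag{9}$$
*Moreover, $\theta\in\mathcal S_{J/4}$, and $q_{jl}\in\mathcal S_{(J-j)/(4l+4)}$ for $j,l<J$.*

**Proof.** Let $\varphi$ be nondecreasing with $|\varphi|\le C$. Suppose that for some coefficients $|c_l|\le C$,
$$\Big|\varphi(u)-\sum_{l<J}c_lu^l\Big|\le C(|u|^J+m^{-J/2})\quad\text{for all }u.$$
The level sets of $\varphi$ are half-lines, so (6) may be integrated against it. For $1\le b\le Jm$ and $N=N_k$, this gives
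$$E_Q\,\varphi\big[\sqrt b\{T_N-\theta(Q)\}\big]=\sum_{j,l<J}c_lb^{l/2}N^{-(j+l)/2}\int u^le_j(u,Q)\,du+O(m^{-J/2}).$$
The weights $\mu_k$ annihilate the terms with $0<j+l<J$, and the terms with $j+l\ge J$ are $O(m^{-J/2})$. As $\int e_0=1$, the weighted sum of these expectations is $c_0+O(m^{-J/2})$.

The function $\varphi(u)=H_b(x,h+u,Q)$ meets the requirements, by (5) and Taylor's formula for $|u|\le1/2$ and by boundedness elsewhere. This proves (9).

Next take $b=1$, and let $\varphi(u)$ be $\theta(Q)+u$ truncated at $\pm(1+\|\theta\|_{\mathcal N})$. We obtain a polynomial of degree at most $Jm^2$ within $O(m^{-J/2})$ of $\theta$. Hence $\theta\in\mathcal S_{J/4}$.

Finally, solve (9) for the $p_j$, using $b=m,2m,\dots,Jm$. This gives polynomials of degree at most $2Jm^2$ within $O(m^{-(J-j)/2})$ of $p_j(x,h,\cdot)$. Take their $l$th difference quotient at $h=0$, with step $\delta=m^{-(J-j)/(2l+2)}$. It differs from $l!\,q_{jl}$ by $O(\delta+\delta^{-l}m^{-(J-j)/2})=O(\delta)$. Boundedness and the Lipschitz property in $x$ are part of E($J$). ∎

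### 3.3. Extrapolation without a finite population correction.

Fix $0<\beta<1/10$, and let $m=\lfloor n^\beta\rfloor$ and $b_i=im$. Define $\lambda_1,\dots,\lambda_{2J-1}$ by
$$\sum_i\lambda_ib_i^{-j/2}=n^{-j/2}\quad(0\le j<J),\qquad\sum_i\lambda_ib_i^{j/2}=0\quad(0<j<J).\tag{10}$$
After the powers of $m$ are divided out, this is a fixed nonsingular system with bounded right-hand side. The weights are therefore bounded, and they sum to one.

**Proposition 2.** *Assume E($J$) with $J\ge65/\beta$, and suppose that $T_n=\theta(P)+P_n\dot\theta+O_P(n^{-1})$. Then, uniformly in $x$,*
$$\sum_i\lambda_iK_{b_i}(x)-K_n(x,P)=P_n\dot q_{00}(x)+O_P(n^{-1}).$$
*The error is thus $O_P(n^{-1/2})$. It is $O_P(n^{-1})$ if the limit law $p_0(\cdot,0,Q)$ is the same for all $Q\in\mathcal N$.*

**Proof.** Put $\rho=n^{-1/4}$, $M=n^2$ and $\vartheta(Q)=\theta(P)-\theta(Q)$. By Lemma 4, the functions $q_{jlk}=\vartheta^kq_{jl}$, for $0\le k\le l\le j\le7$, belong to $\mathcal S_{2/\beta}$. Let $q_{jlk}^{[m]}$ be the polynomials of Lemma 3. Their approximation error is $O(1/M)$.

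We apply Lemma 2 on the smaller neighbourhood
$$\mathcal N'=\mathcal N(W/\rho)=\{P+\rho(Q-P):Q\in\mathcal N\}.$$
This is permitted for degrees $O(m)$, because $m^5/\rho^2=o(n)$. By Lemma 3(i), $\vartheta=O(\rho)$ on $\mathcal N'$.

For $|t|\le\rho$, let $U_b(x,t)$ be (1) with $\theta(P)+t$ in place of $T_n$. It is nondecreasing in $x$ and in $t$. It is the U-statistic of the polynomial
$$Q\mapsto H_b\big[x,\sqrt b\{t+\vartheta(Q)\},Q\big],$$
whose second argument is $O(m^{-1/2})$ for $b=b_i$ and $Q\in\mathcal N'$. By (5), Taylor's formula and (10), uniformly on $\mathcal N'$,
$$\begin{aligned}\sum_i\lambda_iH_{b_i}\{x,\sqrt{b_i}(t+\vartheta),Q\}&=\sum_{j,l<J}q_{jl}\,(t+\vartheta)^l\sum_i\lambda_ib_i^{(l-j)/2}+O(m^{-J/2})\\&=\sum_{l\le j\le7}n^{-(j-l)/2}q_{jl}\,(t+\vartheta)^l+O(1/M).\end{aligned}$$
Here we used that a term with $l\le j$ is $O(n^{-j/4})$. Consequently,
$$\sum_i\lambda_iU_{b_i}(x,t)=\sum_{k\le l\le j\le7}\binom lkn^{-(j-l)/2}\,t^{l-k}\,\mathbb Uq_{jlk}^{[m]}(x)+\mathbb UR_{x,t},\tag{11}$$
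where $R_{x,t}$ is a polynomial of degree $O(m)$ with $\|R_{x,t}\|_{\mathcal N'}=O(1/M)$.

Divide $[-\infty,\infty]$ into $M$ intervals of equal $d$-length, and divide $[-\rho,\rho]$ into $M$ equal intervals. By Lemma 2 and (8), the maximum of $|\mathbb UR_{x,t}|$ over the finite grid points is $O_P(M^{1/2}/M)=O_P(n^{-1})$. The increment of $U_{b_i}$ between the lowest and highest corners of a cell is the U-statistic of a polynomial of norm $O(1/M)$ on $\mathcal N'$, by (5). So the largest increment is also $O_P(n^{-1})$.

With probability tending to one, $|T_n-\theta(P)|\le\rho$. By monotonicity, it then suffices to evaluate (11) at a finite corner $(x',t)$ of the cell containing $(x,T_n-\theta(P))$. At that corner,
$$t=P_n\dot\theta+O_P(n^{-1})=O_P(n^{-1/2}).$$
Since $\vartheta(P)=0$, Lemma 3 and the product rule give, uniformly in $x'$ and up to $O_P(n^{-1})$,
$$\mathbb Uq_{jlk}^{[m]}(x')=\begin{cases}q_{jl}(x',P)+P_n\dot q_{jl}(x'),&k=0,\\-q_{jl}(x',P)\,P_n\dot\theta,&k=1,\\0,&k\ge2.\end{cases}$$
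Every term of (11) with $l\ge2$ is therefore $O_P(n^{-1})$. For $l=1$, the two terms with a given $j$ add up to
$$n^{-(j-1)/2}q_{j1}(x',P)(t-P_n\dot\theta)+O_P(n^{-1})=O_P(n^{-1}).$$
The terms with $l=0$ sum to $K_n(x',P)+P_n\dot q_{00}(x')+O_P(n^{-1})$. By (5) and Lemma 3(i), replacing $x'$ by $x$ costs $O_P(n^{-1})$. ∎

### 3.4. When several terms of the expansion are pivotal.

The terms with $l=j\ge1$ in (11) come from centring at $T_n$. They carry no power of $b$, so weights summing to one cannot remove them. To go below $n^{-1}$, we centre at a second, larger subsample and extrapolate in its size as well.

Let $K_{b,N}(x)$ be the average of
$$\mathbb 1\{\tau_b(T_A-T_{A'})/S_A\le x\}$$
over all disjoint $A,A'\subset\{1,\dots,n\}$ with $|A|=b$ and $|A'|=N$. Keep $m=\lfloor n^\beta\rfloor$, $b_i=im$ and $N_k=km^2$, and define
$$K_n^\circ(x)=\sum_{i,k=1}^J\lambda_i^\circ\mu_kK_{b_i,N_k}(x),\qquad\text{where}\quad\sum_{i=1}^J\lambda_i^\circ b_i^{-j/2}=n^{-j/2}\quad(0\le j<J).$$
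The weights are again bounded and sum to one. The statistic is never evaluated on more than $Jn^{2\beta}$ observations.

This estimator is also consistent in nonregular problems. Each $K_{b,N}(x)$ is a U-statistic with variance at most $(b+N)/n$. Under the conditions of Section 1, its mean converges to the limit law as soon as $\tau_b/\tau_N\to0$. This is the case whenever $\tau_n$ is a positive power of $n$.

To treat one-sided and symmetric probabilities together, let $\Lambda K(x)$ stand either for $K(x)$ or for $K(x)-K(-x)$. Put $\pi_j=\Lambda q_{j0}$.

**Proposition 3.** *Let $r\ge0$ be an integer and $0<\beta<1/10$. Assume E($J$) with $J\ge5(r+2)/\beta$, and suppose that $\pi_j$ does not depend on $Q\in\mathcal N$ for $j<r$. Then, uniformly in $x$,*
$$\Lambda K_n^\circ(x)-\Lambda K_n(x,P)=n^{-r/2}P_n\dot\pi_r(x)+O_P(n^{-(r+2)/2})=O_P(n^{-(r+1)/2}).$$
*The bias of $K_n^\circ(x)$ is $O(n^{-\beta J/2})$, uniformly in $x$.*

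**Proof.** We have $K_n^\circ(x)=\mathbb UF(x)$ with $F(x,Q)=\sum\lambda_i^\circ F_{b_i}(x,0,Q)$. By (9), uniformly on $\mathcal N$,
$$F(x,Q)=\sum_{j<J}n^{-j/2}q_{j0}(x,Q)+O(m^{-J/2}).$$
Taking $Q=P$ and comparing with (5) gives the bound on the bias.

Put $M=n^{r+2}$. By Lemma 4, $\pi_j\in\mathcal S_{(r+2)/\beta}$ for $j<2r+4$. For $r\le j<2r+4$, take $\pi_j^{[m]}$ from Lemma 3. For $j<r$, take the constant polynomial $\pi_j^{[m]}=\pi_j$. Then
$$R_x=\Lambda F(x,\cdot)-\sum_{j<2r+4}n^{-j/2}\pi_j^{[m]}(x,\cdot)$$
has degree $O(m^2)$ and norm $O(1/M)$. Lemma 2 applies because $m^{10}=o(n)$.

Divide $[-\infty,\infty]$ into $M$ intervals of equal $d$-length. By (8), the maximum of $|\mathbb UR_x|$ over the finite grid points is $O_P(M^{-3/4})$. Uniformly over these points,
$$\Lambda K_n^\circ(x)-\Lambda K_n(x,P)=\sum_{j=r}^{2r+3}n^{-j/2}\big\{\mathbb U\pi_j^{[m]}(x)-\pi_j(x,P)\big\}+O_P(M^{-3/4}).$$
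Lemma 3(ii) now gives the result on the grid.

By (6), the event $\sqrt{b_i}\,|T'_{N_k}-\theta(Q)|>1$ has probability $O(m^{-J/2})$, uniformly on $\mathcal N$. Conditioning on $T'_{N_k}$ and using (5), we see that the increment of $K_{b_i,N_k}$ over a grid interval is the U-statistic of a polynomial of norm $O(1/M)$. The largest increment is therefore $O_P(M^{-3/4})$. Monotonicity of each $K_{b_i,N_k}$, together with (5) and Lemma 3(i), extends the result to all $x$. ∎

Apart from the lower bound on $J$, the construction does not involve $r$. We now show that it is efficient. For a bounded function $g$ with $\int g\,dP=0$, let $dQ_{n,g}=(1+n^{-1/2}g)\,dP$.

**Proposition 4.** *Under the assumptions of Proposition 3, fix $x$, and let $G$ be centred normal with variance $\int\dot\pi_r(x,y)^2\,dP(y)$. Let $\ell\ge0$ be bounded, continuous and nondecreasing on $[0,\infty)$. Every sequence of estimators $\hat\kappa_n$ satisfies*
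$$\sup_I\liminf_{n\to\infty}\max_{g\in I}E_{Q_{n,g}}\,\ell\big(n^{(r+1)/2}|\hat\kappa_n-\Lambda K_n(x,Q_{n,g})|\big)\ge E\,\ell(|G|),$$
*where $I$ ranges over finite sets of such $g$. Equality holds for $\hat\kappa_n=\Lambda K_n^\circ(x)$.*

**Proof.** For small $c>0$, the law $(1+cg)P$ belongs to $\mathcal N$: take $\nu=c(\|g\|_\infty+g)P$. Apply Lemma 3(i) to $\pi_r$ and $\pi_{r+1}$ with $s=1/(c\sqrt n)$. Together with (5), this yields
$$n^{(r+1)/2}\{\Lambda K_n(x,Q_{n,g})-\Lambda K_n(x,P)\}\to\int\dot\pi_r(x,y)g(y)\,dP(y).\tag{12}$$

The experiments $Q_{n,g}^n$ are locally asymptotically normal, with central sequence $\sqrt nP_ng$. The local asymptotic minimax theorem (van der Vaart & Wellner 1996, Theorem 3.11.5) applies to parameter sequences whose normalized increments converge to a continuous linear functional of $g$. Its lower bound is the risk of a centred normal variable whose variance is the squared norm of that functional. The functions $g$ are dense among the mean-zero elements of $L^2(P)$, so (12) gives the inequality.

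Proposition 3, Le Cam's third lemma and (12) show that the normalized error of $\Lambda K_n^\circ(x)$ converges in law to $G$ under every $Q_{n,g}$. This gives equality. ∎

### 3.5. Smooth functions of means.

Let $Z_i=Z(X_i)\in\mathbb R^d$ and $z_Q=E_QZ$. Take $T_n=g_1(\bar Z_n)$, $S_n=g_2(\bar Z_n)$ and $\theta(Q)=g_1(z_Q)$. The measurable functions $g_1$ and $g_2>0$ are assumed infinitely differentiable near $z_P$, with $\nabla g_1(z_P)\ne0$.

**Proposition 5.** *If $Z_1$ has moments of all orders and satisfies Cramér's condition, then E($J$) holds for every $J$, and $T_n=\theta(P)+P_n\dot\theta+O_P(n^{-1})$.*

**Proof.** The last assertion is Taylor's formula. For the first, we check that the classical proof of the expansion is uniform in $Q$ and $h$.

Take $W=C_0(1+|Z|)^{J+d+3}$ with $C_0$ large. For $Q\in\mathcal N$, the mean $z_Q$ lies in a small ball around $z_P$, the moments of order $J+d+3$ are bounded, and $Q\ge P/2$. The last property gives
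$$\mathrm{cov}_Q(Z)\ge\tfrac12\mathrm{cov}_P(Z)>0,\qquad|E_Qe^{it\cdot Z}|\le\tfrac12+\tfrac12|E_Pe^{it\cdot Z}|.$$

Let $Y=\sqrt b(\bar Z_b-z_Q)+b^{-J}\zeta$, where $\zeta$ is independent of the data and has a smooth, compactly supported density. Compare the characteristic function of $Y$ with the Fourier transform of the Edgeworth density of $\sqrt b(\bar Z_b-z_Q)$, truncated after the term in $b^{-(J-1)/2}$.

The difference, and its derivatives up to order $d+1$, have $L^1$ norm $O(b^{-J/2})$. On $|t|\le c\sqrt b$, this follows from Bhattacharya & Ranga Rao (1976, Theorem 9.10), whose constants depend only on the dimension, the order and a standardized absolute moment. On $|t|>c\sqrt b$, it follows from the uniform Cramér bound and the decay of the transform of $\zeta$. By Fourier inversion, the density of $Y$ is within $O(b^{-J/2})$ of the Edgeworth density in $L^1$, uniformly in $Q$.

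On $|y|\le\log b$, the function
$$y\mapsto\frac{\sqrt b\{g_1(z_Q+y/\sqrt b)-g_1(z_Q)\}-h}{g_2(z_Q+y/\sqrt b)}$$
is uniformly Lipschitz. It has a Taylor expansion in $b^{-1/2}$ with coefficients polynomial in $(y,h)$, and the gradient of its leading affine term is bounded away from zero. Take this function as a new coordinate, expand the inverse map and the Jacobian, and integrate out the other coordinates, as in Bhattacharya & Ghosh (1978, Lemma 2.1). The remainders in this calculation depend only on the bounds above and on finitely many derivatives of $g_1,g_2$ near $z_P$.

We obtain (5) for the smoothed variable. Here $p_0=\Phi(w)$, each later $p_j$ is $\phi(w)$ times a polynomial in $(w,h)$ with bounded coefficients, and
$$w=\{xg_2(z_Q)+h\}/\sigma_Q,\qquad\sigma_Q^2=\mathrm{var}_Q\{\nabla g_1(z_Q)\cdot Z\}.$$
These coefficients satisfy the required bounds. Outside an event of probability $O(b^{-J/2})$, removing $\zeta$ moves the root by $O(b^{-J})$, so (5) holds. The same argument with $g_2=1$ and $h=0$ gives (6). ∎

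**Remark 2.** For a studentized statistic, $g_2(z_Q)=\sigma_Q$. Then $q_{00}=\Phi$, and $q_{10}$ is even in $x$ (Hall 1992, Theorem 2.2). Under the assumptions of Proposition 5, both Propositions 2 and 3 therefore give the error $O_P(n^{-1})$. For symmetric probabilities, Proposition 3 applies with $r=2$ and gives $O_P(n^{-3/2})$.

**Remark 3.** For the studentized mean, $q_{10}(x,Q)=k_3(Q)p(x)$. The influence function of the skewness is $z^3-3z-k_3-\frac32k_3(z^2-1)$, where $z$ is the standardized observation. This cubic has positive variance, since (2) excludes laws with finite support. So at any $P$ that satisfies (2) and has all moments, Proposition 4 shows that no estimator improves on the rate of Proposition 1 in the local minimax sense.

**Remark 4.** Condition E($J$) does not imply that the bootstrap works. Suppose that $P$ is an atomless law on $\mathbb R$ and $W\ge10$. Redefine $T_n$ arbitrarily on samples with fewer than $3n/4$ distinct values. Such samples are exponentially unlikely throughout $\mathcal N$, so our assumptions and conclusions are unaffected. A bootstrap resample, however, has only about $0.632n$ distinct values.

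**Remark 5.** The bounds on $J$ have not been optimized, and the weights of Section 3, though bounded in $n$, may be large. The results are asymptotic and concern complete averages over subsamples. Using $L$ random subsamples for each average adds $O_P(L^{-1/2})$ to the uniform error, as it does for the bootstrap.

## APPENDIX: PROOF OF LEMMA 1

**Notation.** Put $\epsilon=n^{-1/3}$, $u=b^{-1/2}$, $\omega^2=b(1-f)$ and $\eta=\omega/b$. Each of $u,f,\eta,1/\omega$ has exact order $\epsilon$. Let $a_j=(X_j-\bar X_n)/S_n$ and $\mathbf a_j=(1,a_j,a_j^2-1)$.

For any fixed $\delta'>0$, the following hold with probability tending to one:
$$\max_ja_j^2\le\omega,\qquad\frac1n\sum a_j^6\le C,\qquad\frac1n\sum\mathbf a_j\mathbf a_j^\top\ge cI,\tag{13}$$
$$\sup_{\delta'\le|(t,s)|\le n^2}\Big|\frac1n\sum e^{i(ta_j+sa_j^2)}\Big|\le1-c(\delta').\tag{14}$$
The first bound in (13) holds because $\max X_j^2=o_P(n^{1/3})$. The others follow from the law of large numbers and (2). For (14), Hoeffding's inequality on a grid of mesh $1/n$ shows that the empirical characteristic function of $(X,X^2)$ is uniformly consistent on the ball of radius $n^3$, since its Lipschitz constant is $O_P(1)$. The affine map from $(X,X^2)$ to $(a,a^2)$ converges to a nonsingular one, so (2) gives (14).

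We condition on data satisfying (13) and (14), with $\delta'$ chosen below. For a uniformly random subset $A$ of size $b$, put
$$U=\omega^{-1}\sum_{j\in A}a_j,\qquad V=\omega^{-1}\sum_{j\in A}(a_j^2-1).$$
When the subsample variance is positive, the corrected root is $U/(1+\eta V-\eta^2U^2)^{1/2}$. It is at most $x$ if and only if
$$U\le y\sqrt{1+\eta V},\qquad y=x/\sqrt{1+\eta^2x^2}.\tag{15}$$

**Bounds on the characteristic function.** Following Erdős & Rényi (1959), we view $A$ as a Bernoulli sample conditioned on its size. For $z=(v,t,s)$, let $\xi_j=z\cdot\mathbf a_j/\omega$ and
$$L(z)=\sum_j\chi(\xi_j),\qquad\chi(\xi)=-if\xi+\log\{1+f(e^{i\xi}-1)\}.$$
Since $\sum a_j=\sum(a_j^2-1)=0$, the characteristic function of $(U,V)$ is
$$\psi(t,s)=\frac{I(t,s)}{I(0,0)},\qquad I(t,s)=\int_{-\pi\omega}^{\pi\omega}e^{L(v,t,s)}\,dv.$$

Consider the domain $|v|\le\pi\omega$, $|(t,s)|\le n^2$. From $|e^{\chi(\xi)}|^2=1-2f(1-f)(1-\cos\xi)$ we get
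$$\mathrm{Re}\,L(z)\le-\omega^2n^{-1}\sum(1-\cos\xi_j)\le-c\min(|z|^2,\omega^2).$$
The second inequality is checked in three cases.

- If $|z|\le\delta\omega$ with $\delta$ small, use $1-\cos\xi\ge\xi^2/2-|\xi|^3/6$ and (13).
- If $|z|>\delta\omega$ and $|(t,s)|\le\delta'\omega$ with $\delta'$ small enough, then $n^{-1}\sum\cos\xi_j\le\cos(\delta/2)+C\delta'<1$.
- Otherwise, use (14).

For $f\le1/4$, we have $\chi'(0)=0$ and $|\chi^{(k)}|\le C_kf$ for $k\ge2$. Also $|\mathbf a_j|\le C\omega$ and $f\sum|\mathbf a_j|^2\le C\omega^2$. Hence $|\nabla L|\le C|z|$, and each higher derivative of $L$ is bounded. On the domain above, it follows that for every multi-index $\alpha$,
$$|\partial^\alpha e^{L(z)}|\le C_\alpha(1+|z|)^{|\alpha|}e^{-c\min(|z|^2,\omega^2)}.\tag{16}$$

**Expansion of the characteristic function.** Substitute $s=\eta\sigma$, and put
$$M_k=n^{-1}\sum\{v+ta_j+\eta\sigma(a_j^2-1)\}^k.$$
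By (13), $\eta|a_j^2-1|\le C(1+|a_j|)$. Taylor's formula for $\chi$ gives
$$L=-\frac{M_2}2+\frac{i^3(1-2f)}{6\omega}M_3+\frac{1-6f(1-f)}{24\omega^2}M_4+O(\epsilon^3).$$
In this step, $O(\epsilon^k)$ denotes a function which, with its derivatives up to order four, is bounded by $\epsilon^k$ times a fixed polynomial in $|v|,|t|,|\sigma|$. Using (13) again,
$$\begin{aligned}M_2&=v^2+t^2+2\eta\hat k_3t\sigma+\eta^2\sigma^2n^{-1}\textstyle\sum(a_j^2-1)^2,\\M_3&=v^3+3vt^2+\hat k_3t^3+3\eta\sigma n^{-1}\textstyle\sum(v+ta_j)^2(a_j^2-1)+O(\epsilon^2),\\M_4&=n^{-1}\textstyle\sum(v+ta_j)^4+O(\epsilon).\end{aligned}$$
Now $\eta=u-uf/2+O(\epsilon^3)$ and $(1-2f)/\omega=u-3uf/2+O(\epsilon^3)$. Therefore
$$L=-\tfrac12(v^2+t^2)+u\Big\{-\hat k_3t\sigma+\frac{i^3}6(v^3+3vt^2+\hat k_3t^3)\Big\}+u^2L_2+ufL_3+O(\epsilon^3).$$
Here $L_2,L_3$, like the polynomials introduced below, have bounded degrees and bounded coefficients, and do not depend on $b$.

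Exponentiate this expansion for $|v|,|t|\le\log n$. Outside that square, (16) is smaller than every power of $1/n$. On integrating over $v$, the odd powers of $v$ vanish and we find $I(0,0)=\sqrt{2\pi}+O(\epsilon^2)$. Dividing by the expansion of $I(0,0)$ gives
$$\psi(t,\eta\sigma)=e^{-t^2/2}\big[1+u\hat k_3\{-t\sigma+(it)^3/6\}+u^2\Pi_2+uf\Pi_3\big]+R(t,\sigma).\tag{17}$$
The polynomials $\Pi_2,\Pi_3$ in $(t,\sigma)$ vanish at the origin, so $R(0,0)=0$. For $|t|\le n^2$ and $k,l\le2$,
$$|\partial_t^l\partial_\sigma^kR(t,0)|\le C\epsilon^3(1+|t|)^{-3}.\tag{18}$$

**Smoothing and inversion.** Let $\zeta$ be an independent vector in $\mathbb R^2$ with a Schwartz density whose Fourier transform is supported in the unit ball. Put $(U',V')=(U,V)+n^{-2}\zeta$. Its characteristic function satisfies (17), with (18) now valid for all real $t$. By (16), its density $g$ satisfies
$$|\partial^\alpha g(y,w)|\le C_{\alpha,k}(1+|y|+|w|)^{-k}\quad\text{for all }\alpha,k,\tag{19}$$
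uniformly in $n$.

Write $\Gamma(y,w)=\int_{-\infty}^yg(y',w)\,dy'$. For $|e|\le1/2$, (19) bounds the third derivative of $e\mapsto\Gamma(y\sqrt{1+e},w)$ by $C(1+|w|)^{-5}$, uniformly in $y$. Expand this function at $e=0$, set $e=\eta w$, and integrate over $w$. With $\gamma_k(y)=\int(\eta w)^kg(y,w)\,dw$, we obtain
$$\Pr\big(U'\le y\sqrt{1+\eta V'},\ |\eta V'|\le\tfrac12\big)=\int_{-\infty}^y\gamma_0+\frac y2\gamma_1(y)+\frac{y^2\gamma_2'(y)-y\gamma_2(y)}8+O(\epsilon^3).$$

The Fourier transform of $\gamma_k$ is obtained by applying $(-i\partial_\sigma)^k$ to (17) at $\sigma=0$. Multiplication by $y$ corresponds to differentiation in $t$, so by (18) the contribution of $R$ to the terms in $\gamma_1$ and $\gamma_2$ is $O(\epsilon^3)$, uniformly in $y$. Its contribution to the first term is at most $C\int|R(t,0)/t|\,dt=O(\epsilon^3)$, because $R(0,0)=0$.

The coefficient of $u$ is $\hat k_3\{(1-y^2)/6+y^2/2\}\phi(y)=\hat k_3p(y)$. The probability above therefore equals
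$$\Phi(y)+u\hat k_3p(y)+\{u^2\Pi_4(y)+uf\Pi_5(y)\}\phi(y)+O(\epsilon^3),\tag{20}$$
for some polynomials $\Pi_4,\Pi_5$.

Outside an event of probability $O(1/n)$, we have $|U'|,|V'|\le n^{1/6}$ by (19), and $|\zeta|\le n^{1/2}$. The subsample variance is then positive, and $U/\sqrt{1+\eta V}$ differs from $U'/\sqrt{1+\eta V'}$ by $O(n^{-3/2})$. The main part of (20) is uniformly Lipschitz. By (15), $\tilde K_b(x)$ is therefore also given by (20).

It remains to pass from $y$ to $x$. For $|x|\le1/\eta$, we have $|y|\ge|x|/\sqrt2$ and $y=x-\eta^2x^3/2+O(\eta^4|x|^5)$. Replacing $y$ by $x$ in (20) thus only requires adding $-u^2x^3\phi(x)/2+O(\epsilon^3)$. For $|x|>1/\eta$, the main parts of both expressions are exponentially close to the same value, 0 or 1. Since $u^2=b^{-1}$, $uf=b^{1/2}/n$ and $\epsilon^3=1/n$, the lemma follows. ∎
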